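# The Price of Lossless Multiple Release for Entrywise Sparse Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersson et al. (2025) showed that many additive noise mechanisms support *lossless multiple release*, in which every release can be simulated from any less private one. For sparse histograms they obtained only a weaker guarantee, and their dimension-independent algorithm requires increasing privacy parameters.

We determine the cost of the full guarantee for *entrywise* mechanisms, which process each count independently. Suppose that, for every $\varepsilon>0$, the $\varepsilon$-DP release must report each count of at least $L/\varepsilon$ with probability at least $1/2$. Thresholded Laplace noise does so while reporting a zero count with probability $e^{-L}/2$. We prove that losslessness multiplies this false-positive rate by at least $(e^{-\gamma}-o(1))L$ as $L\to\infty$, where $\gamma$ is Euler's constant.

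We give a lossless mechanism that attains this constant using two numbers per reported entry. It makes releases in arbitrary order, in expected time that depends on the dimension only through the expected number of false positives, assuming unit-cost sampling. We also prove bounds, tight up to constant factors on suitable ranges of privacy parameters, for Gaussian differential privacy and for unknown domains.

## 1 Introduction

A differentially private histogram over a large domain is usually published in sparse form. Noise is added to the counts, and only those that exceed a threshold are reported. The threshold trades the size of the counts that may be missed against the number of zero counts that are reported.

**Motivation.** Analysts with different clearance may need the same histogram at different privacy levels. Andersson et al. (2025) call a family of releases *lossless* if any set of them is a randomized post-processing of its least private member. A curator can then keep one private release, erase the dataset, and still serve every analyst with lower clearance. For a large domain, this is useful only if the stored release is sparse.

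**Weakly lossless releases.** The meta theorem of Andersson et al. covers additive noise followed by *invertible* post-processing, which excludes thresholding. They therefore introduce *weakly lossless* release, in which the published histograms are post-processings of hidden lossless ones. Colluding analysts still pay only for their largest privacy parameter, but one published histogram need not suffice to generate the others. We ask whether this weakening can be avoided, possibly by a different mechanism.

**Baseline.** If there are only $m$ levels, known in advance, each release can include all the more private ones. This is lossless, but it has up to $m$ times as many false positives. It gives no bound when all levels must be supported.

### 1.1 Related Work

Gupte and Sundararajan (2010) released a single count at several levels by repeated post-processing. Koufogiannis et al. (2016) constructed the Laplace noise process that we use as a subroutine. Andersson et al. (2025) is the closest work. They give weakly lossless multiple release of thresholded histograms, and a dimension-independent algorithm for Gaussian noise and increasing privacy parameters.

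Wang et al. (2026) extend multiple release to further mechanisms and relate it to the ordering of Blackwell (1953). Their negative results exclude *additive* conversions for discrete Gaussian and staircase noise. Our lower bounds allow any noise and any conversion. We know of no earlier lower bound on the sparsity of lossless releases.

Single releases of sparse histograms were studied by Korolova et al. (2009) and Cormode et al. (2012), among others. We borrow from the latter the idea of sampling false positives directly. For unknown domains, optimal single-level rules are due to Desfontaines et al. (2022) and, under Rényi privacy, Harrison and Manurangsi (2026). The expiry levels in our mechanism resemble the ranks in priority sampling (Duffield et al., 2007).

### 1.2 Basic Technique

We first give some intuition. Follow one entry as $\varepsilon$ decreases and the threshold $L/\varepsilon$ rises. Multiplying $\varepsilon$ by $1-1/L$ moves the threshold by about one noise scale. Halving $\varepsilon$ thus passes through $\Theta(L)$ windows, and each window has a count that is likely to disappear in it. By group privacy, a zero count must disappear in each window with probability about $e^{-L}$. If absent entries never returned, these events would be disjoint, and each would require a false positive in the least private release.

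The difficulty is that post-processing can bring absent entries back. However, it must do so without seeing the count. We use this to bound how much privacy such *decoys* can provide, as a function of how long they stay in the output. The bound also identifies the best distribution of decoy lifetimes, which our mechanism uses.

**Our contributions.** Write $\beta_0=e^{-L}/2$.

**Theorem 1.1** (Main theorem, informal). *Consider entrywise histogram mechanisms that are $\varepsilon$-DP with threshold $L/\varepsilon$ at every level $\varepsilon>0$. The smallest false-positive rate is $\beta_0$ under weakly lossless multiple release. Under lossless multiple release it is*
$$\bigl(1+O(1/L)\bigr)\,e^{-\gamma}L\,\beta_0\qquad (L\to\infty).$$

Equivalently, at false-positive rate $\beta\to0$, the best lossless threshold is
$$\frac1\varepsilon\Bigl(\ln\frac1{2\beta}+\ln\ln\frac1\beta-\gamma+o(1)\Bigr).$$
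Losslessness thus costs an unbounded factor in false positives, or a second-order term in the threshold.

We prove the lower bound in Section 3 and give the mechanism in Section 4. Section 5 shows that the price is also logarithmic, on suitable ranges of levels, under Gaussian differential privacy and for unknown domains. In the latter case it is paid in $\delta$, even by weakly lossless mechanisms.

## 2 Threat Model and Goals

The input is a histogram with $d$ non-negative integer counts, of which $k$ are non-zero. Neighboring histograms differ by one in one count. An adversary may see any set of releases. Privacy definitions are collected in Appendix B.

A mechanism is *entrywise* if, at each level $\varepsilon$, it applies the same randomized rule independently to every count. On count $x$, the rule outputs an entry $X_\varepsilon$. This is either $\bot$, meaning absent, or a *report* with arbitrary content. We write $P_x$ for probability when the count is $x$.

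The thresholded histograms of Andersson et al. are entrywise. Some restriction of this kind is needed, since otherwise one report could encode an entire dense histogram.

**Definition 2.1.** An entrywise mechanism has *threshold* $\tau(\varepsilon)$ if $P_x(X_\varepsilon\ne\bot)\ge1/2$ for all supported levels $\varepsilon$ and all integers $x\ge\tau(\varepsilon)$. Its *false-positive rate* is $\beta=\sup_\varepsilon P_0(X_\varepsilon\ne\bot)$.

**Definition 2.2** (Andersson et al., 2025). A family of mechanisms supports *lossless multiple release* if its releases can be generated in arbitrary order, each with its prescribed distribution, so that the following holds. For every finite set $S$ of levels, the joint distribution of the releases in $S$, conditioned on the release at $\max S$, does not depend on the input. A post-processing of such a family is *weakly lossless*.

Reporting $x+\operatorname{Lap}(1/\varepsilon)$ when it is at least $L/\varepsilon$ is weakly lossless (Andersson et al., 2025, Lemma 5.3). It has threshold $L/\varepsilon$ and false-positive rate $\beta_0$. Conversely, group privacy gives $\beta\ge e^{-\varepsilon}\beta_0$ for every supported $\varepsilon$. This proves the first claim of Theorem 1.1.

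All implicit constants below are absolute. We use the exponential integral $E_1(a)=\int_a^\infty e^{-s}\,ds/s$ and the standard facts
$$E_1(a)=-\gamma-\ln a+O(a)\quad(a\to0),\qquad \int_0^\infty E_1(a)\,da=1,$$
$$\int_{L/2}^L\frac{e^t}{t}\,dt=\frac{e^L}{L}\Bigl(1+\frac1L+O(L^{-2})\Bigr).\tag{1}$$

## 3 A Lower Bound for Lossless Multiple Release

**Reducing to one entry.** Take a lossless entrywise mechanism and levels $\varepsilon_0<\dots<\varepsilon_N$. Fix all counts but one to zero. The other entries are independent of the remaining entry and can be sampled without knowing its count $x$. Losslessness therefore gives a randomized map, independent of $x$, that turns this entry at level $\varepsilon_i$ into the entry at level $\varepsilon_{i-1}$.

Composing these maps gives a Markov chain
$$X_N\to X_{N-1}\to\dots\to X_0$$
whose transitions do not depend on $x$, with $X_i$ distributed as $X_{\varepsilon_i}$. Define
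$$A_i=\{X_i\ne\bot\},\qquad B_i=A_i\setminus A_{i-1}.$$
Thus $B_i$ is the event that the entry disappears just below level $i$. For $n\le J\le N$,
$$A_J\subseteq A_{J-n}\cup\bigcup_{s=0}^{n-1}B_{J-s}.\tag{2}$$

The next lemma improves on group privacy for the events $B_j$. The parameter $\theta$ is needed only in the Gaussian case.

**Lemma 3.1.** *Let $\varepsilon_i=\varepsilon_0e^{ih}\le\zeta$ for $0\le i\le N$, where $h>0$, and let $\theta\ge0$. Consider a chain as above with $P_0(A_i)\le\beta<1$ for all $i$. Suppose that every event $E$ determined by $X_0,\dots,X_i$ satisfies*
$$P_{x+1}(E)+\theta\le e^{\varepsilon_i}\bigl(P_x(E)+\theta\bigr)\quad\text{for all }x.\tag{3}$$
*For $1\le r<N$, put $\xi=\sum_{l=1}^re^{-lh}\ln(1+1/l)$. Then there are $M_1,\dots,M_{N-r}\ge0$ with $\sum_jM_j\le N\beta$ such that, for all integers $x\ge\xi/\varepsilon_j$,*
$$P_x(B_j)\le\Bigl(\frac{M_j}{1-\beta}+(r+1)\theta\Bigr)e^{\varepsilon_jx-\xi+\zeta}.$$

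*Proof.* Let $E_{j,l}=B_j\cap A_{j+1}\cap\dots\cap A_{j+l}$ and $M_j=\sum_{l=0}^rP_0(E_{j,l})$. For fixed $i$, the events $E_{j,l}$ with $j+l=i$ are disjoint subsets of $A_i$. Hence $\sum_jM_j\le N\beta$.

Fix $j$, write $E_l=E_{j,l}$, and put $U_l(x)=P_x(E_l)+\theta$. For $l<r$, let $c_l$ be the probability of $E_l$ given $X_{j+l+1}=\bot$. This number does not depend on $x$, so
$$P_x(E_l\setminus E_{l+1})\le c_l\le\frac{P_0(E_l\setminus E_{l+1})}{1-\beta}\quad\text{for all }x.$$
Set $c_r=U_r(0)$. Summation by parts gives
$$\sum_{l=0}^r(l+1)c_l\le\frac{M_j}{1-\beta}+(r+1)\theta.\tag{4}$$

We now increase the count in stages, passing to a larger and more private event after each stage. Let
$$y_l=\sum_{i=l+1}^r\frac{\ln(1+1/i)}{\varepsilon_{j+i}},\qquad x_l=\lfloor y_l\rfloor,$$
so that $y_r=0$ and $y_0=\xi/\varepsilon_j$. Since $E_l$ is determined by $X_0,\dots,X_{j+l}$, inequality (3) gives
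$$U_{l-1}(x_{l-1})\le c_{l-1}+e^{\varepsilon_{j+l}(x_{l-1}-x_l)}U_l(x_l).$$
Unrolling this recurrence and applying (3) once more, we get $U_0(x)\le\sum_lc_le^{\Gamma_l}$ for $x\ge y_0$, where
$$\Gamma_l=\varepsilon_j(x-x_0)+\sum_{i=1}^l\varepsilon_{j+i}(x_{i-1}-x_i).$$
In $\Gamma_l$, the coefficients of $x_0,\dots,x_{l-1}$ are positive, and that of $x_l$ is $-\varepsilon_{j+l}\ge-\zeta$. Replacing each $x_i$ by $y_i$ therefore shows that
$$\Gamma_l\le\zeta+\varepsilon_jx-\xi+\sum_{i=1}^l\ln(1+1/i)=\zeta+\varepsilon_jx-\xi+\ln(l+1).$$
The claim follows from (4), since $E_0=B_j$. ∎

**Where Euler's constant enters.** We have $\gamma=\sum_{l\ge1}\bigl(1/l-\ln(1+1/l)\bigr)$, a sum of positive terms. Also $\sum_{l\ge1}e^{-lh}/l=-\ln(1-e^{-h})\ge\ln(1/h)$, and the terms with $l>r$ sum to at most $E_1(rh)$. Hence
$$\ln(1/h)-\gamma-E_1(rh)\le\xi\le-\ln(1-e^{-h}).\tag{5}$$

**Theorem 3.2.** *Let $L$ be sufficiently large. Consider a lossless entrywise mechanism that is $\varepsilon$-DP with threshold $L/\varepsilon$ at every supported level, and let $\beta$ be its false-positive rate.*

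1. *If it supports all levels in $(0,\varepsilon_{\max}]$ for some $\varepsilon_{\max}>0$, then $\beta\ge(1-O(1/L))\,e^{-\gamma}L\beta_0$.*
2. *If it supports all levels in $[\zeta/8,\zeta]$ for some $0<\zeta\le1$, then $\beta=\Omega(L\beta_0)$.*

*Proof.* We may assume $\beta\le Le^{-L}$. For integers $q\ge1$ and $\nu\ge q+2$, set
$$n=\lceil L^2\rceil,\qquad h=\frac{\ln2}{n},\qquad r=qn,\qquad N=\nu n.$$
Use the levels $\varepsilon_i=\zeta2^{-\nu}e^{ih}$, with $\zeta\le1$. Inequality (3) holds with $\theta=0$, because $(X_0,\dots,X_i)$ is a post-processing of $X_i$. By (5), $\xi=O(\ln L)\le L/2$.

Fix $J$ with $n\le J\le N-r$, and let $x=\lceil L/\varepsilon_J\rceil$. For $0\le s\le n$,
$$\xi\le L/2\le\varepsilon_{J-s}\,x\le Le^{-sh}+\zeta.$$
In (2), apply group privacy to $A_{J-n}$ and Lemma 3.1 to the other events:
$$\frac12\le P_x(A_J)\le\beta e^{L/2+1}+\frac{e^{2\zeta-\xi}}{1-\beta}\sum_{s=0}^{n-1}M_{J-s}\exp(Le^{-sh}).$$
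Summing over $J$ and dividing by $N$ gives
$$\Bigl(1-\frac{q+1}{\nu}\Bigr)\Bigl(\frac12-O(Le^{-L/2})\Bigr)\le\frac{\beta e^{2\zeta-\xi}}{1-\beta}\sum_{s=0}^{n-1}\exp(Le^{-sh}).$$
The summands decrease in $s$, so by (1),
$$h\sum_{s=0}^{n-1}\exp(Le^{-sh})\le he^L+\int_{L/2}^L\frac{e^t}{t}\,dt=\bigl(1+O(1/L)\bigr)\frac{e^L}{L}.$$
Combining these bounds with (5),
$$\beta\ge\bigl(1-O(1/L)\bigr)\Bigl(1-\frac{q+1}{\nu}\Bigr)e^{-2\zeta-E_1(q\ln2)}\cdot e^{-\gamma}L\beta_0.$$
For the second claim, take $q=1$ and $\nu=3$. For the first, let $\zeta\to0$, then $\nu\to\infty$, and then $q\to\infty$. ∎

## 4 A Matching Lossless Mechanism

Each non-zero count will receive a random *expiry level*, below which it is no longer reported. Data-independent decoys will hide whether a report comes from a zero count.

**Two profiles.** For $t>0$, let $a(t)$ solve $E_1(a(t))=t$. Define
$$g(t)=\int_0^t\frac{ds}{a(s)},\qquad\psi(u)=E_1\bigl(\ln(1/u)\bigr)\quad(0<u<1).$$

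**Lemma 4.1.** *The function $g$ is increasing and convex, and $g(t)=e^{t+\gamma}+O(t)$ as $t\to\infty$. Moreover, $\int_0^1\psi(u)\,du/u=1$, and*
$$u\,g'(t)\le g(t)+\psi(u)\qquad\text{for all }t>0,\ 0<u<1.\tag{6}$$

*Proof.* Since $a$ is positive and decreasing, $g$ is increasing and convex. Writing $a=a(t)$, we have $a'=-ae^a$. It follows that
$$g(t)=e^{-a}/a-E_1(a),$$
because both sides have derivative $1/a$ and vanish as $t\to0$. The expansion of $E_1$ gives $1/a=e^{t+\gamma}+O(1)$ as $t\to\infty$, and hence the estimate for $g$. The integral of $\psi(u)/u$ equals $\int_0^\infty E_1=1$.

Finally, $\psi'(u)=1/\ln(1/u)$ is increasing, so $\psi$ lies above its tangent at $e^{-a}$:
$$\psi(u)\ge E_1(a)+(u-e^{-a})/a=u\,g'(t)-g(t).\qquad∎$$

**The random threshold.** Let $G(t)=g(t)$ for $t\le L/2$, and $G(t)=g(L/2)e^{t-L/2}$ for $L/2\le t\le L$. Let $T$ have distribution function
$$F(t)=\begin{cases}\kappa\int_0^tG(s)\,ds/s,&0\le t\le L,\\[2pt]1-\tfrac12e^{-\omega(t-L)},&t\ge L.\end{cases}$$
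Here $\kappa$ is chosen so that $F(L)=1/2$, and $\omega=2\kappa G(L)/L$ makes $F'$ continuous. Put
$$f(t)=tF'(t),\qquad\kappa'=\frac{\kappa}{1-F(L/2)}.$$

**Lemma 4.2.** *For sufficiently large $L$:*

1. *Both $\kappa$ and $\kappa'$ equal $(1+O(1/L))\,e^{-\gamma}L\beta_0$.*
2. *$F'\le1-F$ everywhere, and $\ln f$ is $1$-Lipschitz on $[L/2,\infty)$.*
3. *$\Pr[|T-L|>y]=O(e^{-y})$ for $0\le y\le L/2$.*

*Proof.* By Lemma 4.1, $G(s)/s=O(e^s/(1+s))$ and $C:=g(L/2)e^{-L/2}=e^\gamma+O(Le^{-L/2})$. By (1),
$$\frac1{2\kappa}=\frac{Ce^L}{L}\Bigl(1+\frac1L+O(L^{-2})\Bigr).$$
This gives the estimate for $\kappa$, and $\omega=1-1/L+O(L^{-2})<1$. For $L/2\le t\le L$ we also get $F(t)=O(\kappa e^t/t)=O(e^{t-L})$. Claims 1 and 3 follow.

On $(0,L]$, the function $F'(t)=\kappa G(t)/t$ is increasing, because $g$ is convex with $g(0)=0$ and $e^t/t$ increases for $t\ge1$. Thus $F'\le\omega/2\le1-F$ there. Beyond $L$, we have $F'=\omega(1-F)$. Finally, the derivative of $\ln f$ is $1$ on $(L/2,L)$ and $1/t-\omega$ beyond $L$. ∎

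We use the following known result for the reported values.

**Lemma 4.3** (Koufogiannis et al., 2016; Andersson et al., 2025, Appendices A and F). *There is a process $(Z_\lambda)_{\lambda>0}$ with $Z_\lambda\sim\operatorname{Lap}(1/\lambda)$ such that, for $\lambda_1<\dots<\lambda_m$, the variable $Z_{\lambda_m}$ and the differences $Z_{\lambda_i}-Z_{\lambda_{i+1}}$ are independent. It can be sampled in arbitrary order by conditioning each new value on the closest sampled value on either side.*

**The mechanism.** Independently for every coordinate, with count $x$, create the following *particles*.

- If $x>0$, there is one *true particle*. It has expiry $\eta=T/x$ and center $c=\max\{x,L/(2\eta)\}$. It is *alive* at every level $\varepsilon>\eta$.
- The *decoys* are the points $(\eta,s)\in(0,\infty)^2$ of a Poisson process with intensity
$$\kappa'\,\frac{d\eta}{\eta}\,\frac{e^{-s}}{s}\,ds.$$
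A decoy has expiry $\eta$ and center $c=L/(2\eta)$. It is alive when $\eta<\varepsilon\le\eta e^s$.

Every particle has its own independent copy of the process in Lemma 4.3. If no particle is alive at level $\varepsilon$, set $X_\varepsilon=\bot$. Otherwise take the living particle with the smallest expiry and report
$$X_\varepsilon=(\eta,v),\qquad v=c+Z_{\varepsilon-\eta}.$$
The analyst's estimate $\hat x$ is $v$ if $\eta\le\varepsilon/2$, and $L/\eta$ otherwise. An absent entry is estimated by $0$.

Integrating over $s$ shows that the expiries of the decoys alive at $\varepsilon$ form a Poisson process on $(0,\varepsilon)$ with intensity $\kappa'\psi(\eta/\varepsilon)\,d\eta/\eta$. Its total mass is $\kappa'$, so
$$P_x(X_\varepsilon=\bot)=e^{-\kappa'}\bigl(1-F(\varepsilon x)\bigr).\tag{7}$$

**Lemma 4.4.** *The entry $X_\varepsilon$ is $\varepsilon$-DP.*

*Proof.* We show that the log-likelihood of each output is $\varepsilon$-Lipschitz in the real variable $x\ge0$. For $\bot$, this follows from (7) and $F'\le1-F$.

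Fix a report $(\eta,v)$, and put $u=\eta/\varepsilon$, $\lambda=\varepsilon-\eta$ and $b=L/(2\eta)$. The report comes either from the true particle, or from a decoy whose expiry is smaller than that of the true particle. Both cases require that no living decoy has expiry below $\eta$, and the probability of this does not depend on $x$. Up to a factor independent of $x$, the density of the report is therefore
$$f(\eta x)\,e^{-\lambda|v-\max\{x,b\}|}+\kappa'\psi(u)\bigl(1-F(\eta x)\bigr)e^{-\lambda|v-b|}.\tag{8}$$
This also holds at $x=0$, where $f(0)=0$.

For $x\ge b$, Lemma 4.2 shows that the logarithms of the two terms are Lipschitz with constants $\eta+\lambda=\varepsilon$ and $\eta$. The logarithm of their sum is thus $\varepsilon$-Lipschitz.

For $x\le b$, expression (8) is a constant multiple of $H(\eta x)$, where
$$H(t)=\kappa g(t)+\kappa'\psi(u)\bigl(1-F(t)\bigr),\qquad0\le t\le L/2.$$
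Since $g'\ge0$ and $F'\le1-F$, we have $H'\ge-H$. Since $\kappa'(1-F(t))\ge\kappa$, inequality (6) gives
$$uH'\le\kappa ug'\le\kappa\bigl(g+\psi(u)\bigr)\le H.$$
Hence $\ln H(\eta x)$ is Lipschitz with constant $\eta/u=\varepsilon$. Continuity of (8) at $x=b$ completes the proof. ∎

**Lemma 4.5.** *Conditioned on $X_\varepsilon$, the joint distribution of the entries at any finite set of levels below $\varepsilon$ does not depend on $x$.*

*Proof.* A particle alive at $\varepsilon'<\varepsilon$ is either alive at $\varepsilon$, or is a decoy with $\eta e^s<\varepsilon$. Particles of the second kind, together with their noise, are independent of those alive at $\varepsilon$. They can be sampled without knowing $x$.

Among the particles alive at $\varepsilon$, only the reported one can be reported at $\varepsilon'$. Indeed, it has the smallest expiry, so it is alive at $\varepsilon'$ whenever any of the others is. Its value there is $v+Z_{\varepsilon'-\eta}-Z_{\varepsilon-\eta}$. By Lemma 4.3, these increments can be sampled jointly from $\eta$ alone. ∎

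### 4.1 Releases in Arbitrary Order

There are infinitely many decoys, but only those alive at a requested level need to be sampled. Algorithm 1 does this lazily. The $k$ true particles are sampled once, at the start.

> **Algorithm 1: Sparse Lossless Multiple Release**
>
> **Parameters:** dimension $d$, decoy rate $\kappa'$
>
> **Inputs:** a new level $\varepsilon$, the true particles, and for each earlier level the list of living particles with their values
>
> 1. Find the closest earlier levels $\varepsilon_-<\varepsilon<\varepsilon_+$. Ignore either if it does not exist.
> 2. List the true particles alive at $\varepsilon$. Add the decoys stored at $\varepsilon_-$ or $\varepsilon_+$ that are alive at $\varepsilon$.
> 3. Repeat $\operatorname{Poi}(d\kappa')$ times: draw a uniform coordinate, $s\sim\operatorname{Exp}(1)$, and a uniform $U\in(0,1)$. Add the decoy $(\varepsilon e^{-Us},s)$ for that coordinate, unless it is alive at $\varepsilon_-$ or $\varepsilon_+$.
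> 4. Sample each listed particle's value by Lemma 4.3, conditioned on any values it has at $\varepsilon_-$ and $\varepsilon_+$. Store the list.
> 5. For each listed coordinate, **return** $(\eta,v)$ for its particle of smallest expiry.

We charge unit cost for operations on reals and coordinate names, and for a draw from any of the one-dimensional distributions above.

**Theorem 4.6.** *For sufficiently large $L$, Algorithm 1 implements an entrywise mechanism with lossless multiple release at all levels $\varepsilon>0$. It has the following properties.*

1. *The release at level $\varepsilon$ is $\varepsilon$-DP with threshold $L/\varepsilon$. The false-positive rate is $\beta=(1+O(1/L))\,e^{-\gamma}L\beta_0$.*
2. *For every count $x$ and $0\le y\le L$,*
$$P_x\bigl(X_\varepsilon\ne\bot\text{ and }|\hat x-x|>y/\varepsilon\bigr)=O(e^{-y/2}).$$
*A release has maximum error at most $(L+y)/\varepsilon$, except with probability at most $d\beta+O(ke^{-y/2})$.*
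3. *For any fixed sequence of levels, each release takes one search among the earlier levels and $O(1+k+d\beta)$ further operations in expectation.*

*Proof.* Over all coordinates, the number of decoys alive at $\varepsilon$ is $\operatorname{Poi}(d\kappa')$. For each of them, the pair $(\ln(\varepsilon/\eta),s)$ has density $e^{-s}/s$ on $0<\ln(\varepsilon/\eta)\le s$. This is the distribution proposed in step 3.

Each particle is alive on an interval of levels. If it is alive at $\varepsilon$ and at some earlier level, it is therefore alive at $\varepsilon_-$ or $\varepsilon_+$. So step 2 recovers the part of the Poisson process that has already been exposed, and step 3 samples the independent remainder. For the same reason, step 4 conditions on each particle's closest sampled values. The algorithm thus produces the joint distribution defined above, which is lossless by Lemma 4.5.

Claim 1 follows from Lemmas 4.2 and 4.4 and equation (7).

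For claim 2, the case $x=0$ follows from $\beta=O(e^{-y/2})$. For $x>0$, Lemma 4.2 shows that, except with probability $O(e^{-y/2})$, no decoy is alive and $|T-L|\le y/2$. In that case $T\ge L/2$, so the true particle has center $x$. There are three possibilities.

- If $\varepsilon/2<\eta<\varepsilon$, the error is $|L-T|/\eta\le y/\varepsilon$.
- If $\eta\le\varepsilon/2$, the error is Laplace with scale at most $2/\varepsilon$. Its magnitude exceeds $y/\varepsilon$ with probability at most $e^{-y/2}$.
- If the entry is absent, then $x\le T/\varepsilon\le(L+y)/\varepsilon$.

A union bound gives the statement about maximum error.

For claim 3, each stored list has expected length at most $k+d\kappa'$, and $\kappa'=O(\beta)$. The algorithm reads two such lists and the true particles, and groups particles by coordinate using hashing. ∎

## 5 Extending to Other Privacy Notions

### 5.1 Gaussian Sparse Histograms

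Adding Gaussian noise of variance $1/\mu^2$ satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP). This is the noise that Andersson et al. use at $\rho=\mu^2/2$. Thresholding at $z/\mu$ is weakly lossless and has false-positive rate $\bar\Phi(z)$, the standard normal tail probability. Losslessness costs a factor of order $z^2$, which is again logarithmic in the inverse of that rate.

**Theorem 5.1.** *Let $z$ be sufficiently large and $0<\mu_{\max}\le1/(z+2)$. Among lossless entrywise mechanisms that are $\mu$-GDP with threshold $z/\mu$ at every level $\mu\in[\mu_{\max}/8,\mu_{\max}]$, the smallest false-positive rate is $\Theta(z^2\bar\Phi(z))$.*

The proof applies Lemma 3.1 and then examines a count halfway to the threshold. It is given in Appendix A.

### 5.2 Histograms over Unknown Domains

When the domain is unknown, zero counts can never be reported, and approximate privacy is needed (Korolova et al., 2009). Andersson et al. observe that this approach falls outside their meta theorem.

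For one $(\varepsilon,\delta)$-DP release, Desfontaines et al. (2022) show that the largest possible reporting probabilities are given by $\pi(0)=0$ and
$$\pi(x+1)=\min\bigl\{e^\varepsilon\pi(x)+\delta,\ 1-e^{-\varepsilon}(1-\pi(x)-\delta),\ 1\bigr\}.$$
For $\varepsilon\le1\le L$, the smallest $\delta$ that allows threshold $L/\varepsilon$ is therefore $\Theta(\varepsilon e^{-L})$. Multiple release costs an additional factor $\Theta(L)$.

**Theorem 5.2.** *Let $L$ be sufficiently large. Consider entrywise mechanisms with threshold $L/\varepsilon$ that never report a zero count.*

1. *There is a lossless such mechanism that is $(\varepsilon,O(\varepsilon Le^{-L}))$-DP at every level $\varepsilon\in(0,1]$.*
2. *Suppose such a mechanism supports all levels in $[\varepsilon_0,2\varepsilon_0]$, where $\varepsilon_0\le1/2$, and the releases at every finite set $S$ of these levels are jointly $(\max S,\delta)$-DP. Then $\delta=\Omega(\varepsilon_0Le^{-L})$, whether or not the mechanism is lossless.*

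*Proof.* For claim 1, remove the decoys from the mechanism of Section 4. Lemma 4.5 still applies. The probability of $\bot$ is now $1-F(\varepsilon x)$, which gives the threshold and has an $\varepsilon$-Lipschitz logarithm.

Let $p(x)$ be the density of a report $(\eta,v)$. In the notation of Lemma 4.4, define
$$p_*=\frac{\kappa\psi(u)}{\eta}\cdot\frac\lambda2e^{-\lambda|v-b|}.$$
For $x<b$, inequality (6) gives $0\le p'\le\varepsilon(p+p_*)$. For $x>b$, we have $|p'|\le\varepsilon p$ almost everywhere, as before. Thus
$$p(x)\le e^\varepsilon p(x+1),\qquad p(x+1)\le e^\varepsilon p(x)+(e^\varepsilon-1)p_*.$$
The integral of $p_*$ over all reports is $\kappa$, so $\delta=(e^\varepsilon-1)\kappa$ suffices.

For claim 2, let $N=\lceil L\rceil$ and $\varepsilon_j=\varepsilon_0(1+j/N)$ for $0\le j\le N$. Fix all other counts to zero. Let $w_j(x)$ be the probability that $\varepsilon_j$ is the lowest of these levels at which a count $x$ is reported. Then $w_j(0)=0$. Put $\sigma_x=e^{-\varepsilon_0x/2}$, so that $\varepsilon_0\sum_{x\ge0}\sigma_x\le3$, and define
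$$D_j(x)=\max\bigl\{0,\ w_j(x+1)-e^{\varepsilon_j+\varepsilon_0\sigma_x}w_j(x)\bigr\}.$$

For each $x$, split the indices into at most $3/\sigma_x$ consecutive groups of size at most $\lceil N\sigma_x\rceil$. Levels within a group differ by at most $\varepsilon_0\sigma_x$. The events defining the $w_j$ are disjoint, and those in one group are determined by the releases up to its top level. Applying privacy to the union of the group's events with $D_j(x)>0$ shows that their $D_j(x)$ sum to at most $\delta$. Hence $\sum_jD_j(x)\le3\delta/\sigma_x$.

Let $V_j=\sum_{x\ge0}D_j(x)e^{-\varepsilon_0x}$. Unrolling the definition of $D_j$ and using the last bound, we get
$$w_j(x)\le e^{3+\varepsilon_jx}V_j,\qquad\sum_jV_j\le3\delta\sum_x\sigma_x\le\frac{9\delta}{\varepsilon_0}.$$
For $j\le J$ and $x=\lceil L/\varepsilon_J\rceil$, we have $\varepsilon_jx\le L+1-(J-j)/4$. The threshold requirement gives
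$$\frac12\le\sum_{j\le J}w_j(x)\le e^{L+4}\sum_{j\le J}V_je^{-(J-j)/4}.$$
Summing over $J$ yields $(N+1)/2\le45e^{L+4}\delta/\varepsilon_0$. ∎

## 6 Conclusion and Open Questions

For entrywise sparse histograms, the weak guarantee of Andersson et al. cannot be strengthened for free. Under pure differential privacy at all levels, losslessness multiplies the false-positive rate by $(e^{-\gamma}+o(1))L$. At that price, releases can be made efficiently and in arbitrary order.

Several questions remain. We do not know the sharp constants in Theorems 5.1 and 5.2, or whether the Gaussian upper bound can hold at all levels at once. Our Gaussian lower bound assumes GDP and does not cover mechanisms that satisfy only zCDP. Finally, it would be interesting to treat mechanisms that are not entrywise, with the size of a release measured in bits.

## A Omitted Proof for Gaussian Sparse Histograms

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The hazard rate $\varphi(y)/\bar\Phi(y)$ is increasing, and it lies in $[y,y+1]$ for $y\ge0$. In particular,
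$$e^{-(y+v+1)v}\,\bar\Phi(y)\le\bar\Phi(y+v)\le e^{-yv}\,\bar\Phi(y)\qquad(y,v\ge0).\tag{9}$$

*Proof of Theorem 5.1.*

**Upper bound.** We use a repeated significance test (see Siegmund, 1985). Let $W$ be standard Brownian motion and $Y_\mu=x+W(\mu^2)/\mu^2$. This is the Gaussian process of Andersson et al.: $Y_\mu\sim\operatorname N(x,1/\mu^2)$, and the differences $Y_\nu-Y_\mu$ for $\nu\le\mu$ are jointly independent of $Y_\mu$ and do not depend on $x$.

Report $Y_\mu$ if $Y_\nu\ge z/\nu$ for some $\nu\in[\mu_{\max}/8,\mu]$, and output $\bot$ otherwise. This is a randomized post-processing of $Y_\mu$, so it is $\mu$-GDP. It has threshold $z/\mu$. Given $\bot$, all lower entries are $\bot$. Given a report, the conditional distribution of the lower path does not depend on $x$. The mechanism is therefore lossless, with each new release sampled conditionally on the earlier ones.

A false positive requires $W(t)\ge z\sqrt t$ somewhere in an interval whose endpoints have ratio $64$. Cover it by $O(z^2)$ intervals of the form $[t,(1+z^{-2})t]$. By the reflection principle and (9), each contributes at most $2\bar\Phi\bigl(z/\sqrt{1+z^{-2}}\bigr)=O(\bar\Phi(z))$.

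**Lower bound.** Suppose the false-positive rate is at most $\beta=e^{-K}z^2\bar\Phi(z)$. We derive a contradiction for a large absolute constant $K$ and all sufficiently large $z$. Set
$$n=r=\lceil z^2\rceil,\qquad N=3n,\qquad h=\frac{\ln2}{n},\qquad\mu_i=\frac{\mu_{\max}}8e^{ih},$$
and form the chain of Section 3 at the levels $\mu_i$. For every event $E$ determined by $X_0,\dots,X_i$, the function $x\mapsto\Phi^{-1}(P_x(E))$ is $\mu_i$-Lipschitz.

Let $\theta=\bar\Phi(z+1)\le e^{-z}\bar\Phi(z)$. Considering $y\ge-z-1$ and $y<-z-1$ separately gives
$$\frac{\varphi(y)}{\Phi(y)+\theta}\le\frac{\varphi(z+1)}{\bar\Phi(z+1)}\le z+2.$$
Thus (3) holds with $\varepsilon_i=(z+2)\mu_i\le1$. We also have $(r+1)\theta\le\beta\le1/2$, and $\xi=2\ln z+O(1)$ by (5).

Apply Lemma 3.1 with $\zeta=1$. By averaging, some $J\in[n,2n]$ satisfies $\sum_{s<n}M_{J-s}/(s+1)^2\le5\beta$. For $0\le s<n$, $j=J-s$ and $x'=\lceil\xi/\varepsilon_j\rceil$, the lemma gives
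$$P_{x'}(B_j)\le90(s+1)^2\beta=e^w\bar\Phi(z),\qquad w=2\ln z+2\ln(s+1)+\ln90-K.$$
Since $0\le w=O(\ln z)$, inequality (9) implies $\Phi^{-1}(P_{x'}(B_j))\le-z+(w+1)/z$.

Now let $x=\lceil z/(2\mu_J)\rceil\ge x'$. Using $2^{-s/n}\le1-s/(2n)$ and $n\le2z^2$, we have
$$\mu_jx\le\frac z2-\frac{s}{8z}+\frac1z,\qquad\mu_jx'\ge\frac{\xi}{z+2}\ge\frac{2\ln z-O(1)}{z}.$$
Applying the Lipschitz bound from $x'$ to $x$, the terms $2\ln z$ cancel. Since $2\ln(s+1)\le s/16+O(1)$,
$$\Phi^{-1}\bigl(P_x(B_{J-s})\bigr)\le-\frac z2-\frac{K+s/16-O(1)}{z}.$$
For large $K$, inequality (9) then gives $\sum_{s<n}P_x(B_{J-s})=O(e^{-K/2})\,\bar\Phi(z/2)$.

Next, $\Phi^{-1}(\beta)\le-z+1$ and $\mu_{J-n}x\le z/4+1$. Hence $P_x(A_{J-n})\le\bar\Phi(3z/4-2)=o(\bar\Phi(z/2))$.

On the other hand, the count $\lceil z/\mu_J\rceil$ is reported at level $\mu_J$ with probability at least $1/2$. Therefore
$$P_x(A_J)\ge\bar\Phi(z/2+1/z)=\Omega\bigl(\bar\Phi(z/2)\bigr).$$
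For large $K$, these three estimates contradict (2). ∎

## B Definitions

Let $P$ and $P'$ be a mechanism's output distributions on an ordered pair of neighboring inputs.

**Definition B.1.** The mechanism is $(\varepsilon,\delta)$-*DP* if $P'(E)\le e^\varepsilon P(E)+\delta$ for every such pair and every event $E$. It is $\varepsilon$-*DP* if this holds with $\delta=0$.

**Definition B.2** (Dong et al., 2022). The mechanism is $\mu$-*GDP* if $P'(E)\le\Phi\bigl(\Phi^{-1}(P(E))+\mu\bigr)$ for every such pair and every event $E$ determined by the output and independent randomness.

Both notions are preserved by randomized post-processing. The distribution $\operatorname{Lap}(1/\lambda)$ has density $\frac\lambda2e^{-\lambda|v|}$.
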